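\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Attainable Reward Distributions in Aligning Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model trained to interpolation on rankings gives every prompt the same reward distribution. Song, Cai, Lee, and Su proposed to avoid this \textit{reward collapse} by choosing a different utility function for each prompt. We ask which distributions this choice can produce. We consider exact maximizers of the ranking objective with rewards in $[0,1]$, and we allow every strictly increasing utility, including non-concave ones that depend on the number $n$ of completions. We prove that a unimodal distribution is attainable as $n\to\infty$ if and only if it has a density whose maximum on $[0,1]$ is at most \textit{twice} its minimum. The least variance of such a distribution is exactly $1/16$. Without unimodality, and for every $n\ge2$, at least a fraction $t/4$ of the rewards lies within distance $t\le 1$ of each endpoint, so the variance is at least $1/48$. The lower bounds come from reflecting a single reward. The matching construction gives non-concave utilities whose optimal rewards are unique up to a mirror image and approximate any density, unimodal or not, within the factor of two.
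\end{abstract}

\section{Introduction}

Large language models are commonly aligned with the help of a reward model learned from human comparisons \cite{christiano,ouyang}. A labeler ranks several completions of a prompt, and training maximizes the sum, over ranked pairs, of an increasing utility of the difference in rewards. Song, Cai, Lee, and Su \cite{song} showed that a sufficiently expressive model trained in this way ends up with the same reward distribution for all prompts. They named this phenomenon reward collapse.

Their remedy is prompt-aware optimization, in which the utility depends on the prompt. They describe it as giving full control over the shape of the reward distribution, from dispersed to concentrated, and they raise the problem of finding an increasing concave utility that matches a given discrete distribution. The explicit limits in their work, however, are all symmetric and have variance at least $1/12$, the variance of the uniform distribution. None of them suits a prompt for which most completions are of middling quality. Concavity could be the reason. A ranking objective only needs its utility to be increasing, so one might hope to reach other shapes with a larger class of utilities.

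Our first contribution is a lower bound for this entire class. For every strictly increasing utility and every number $n\ge2$ of completions, the distribution function of the optimal rewards in $[0,1]$ satisfies an inequality that does not involve the utility (Theorem~\ref{thm:three}). The inequality forces a fixed proportion of the rewards toward each endpoint and keeps their variance at least $1/48$ (Theorem~\ref{thm:spread}). Thus the matching problem has no solution in general, even without concavity or continuity.

Our second contribution is a construction that meets the inequality. Using non-concave utilities that depend on $n$, we match exactly, up to a mirror image, a set of reward vectors of positive measure (Theorem~\ref{thm:exact}). We also approximate every density that varies by at most a factor of two (Theorem~\ref{thm:density}). These densities may be bell-shaped, skewed, or multimodal, and their variance goes down to $1/16$. Together, the two contributions determine exactly which unimodal distributions can be attained as $n\to\infty$ (Theorem~\ref{thm:main}).

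\section{What Is an Attainable Reward Distribution}

\subsection{Reward modeling}

A \textit{utility} is a strictly increasing function $U:[0,1]\to[-\infty,\infty)$. Only $U(0)$ can be infinite, as it is for $\log z$ and $-1/z$. Fix a prompt with $n\ge2$ ranked completions, and number them from the \textit{least} preferred to the most preferred. In the interpolating regime of \cite{song}, the rewards of each prompt can be set freely, and so they solve
\begin{equation}\label{eq:problem}
\max_{0\le r_1\le\cdots\le r_n\le1} S_U(\mathbf r),
\qquad
S_U(\mathbf r)=\sum_{1\le i<j\le n}U(r_j-r_i),
\end{equation}
where $U$ is the utility chosen for that prompt.

A \textit{solution} is a global maximizer of \eqref{eq:problem}, and a \textit{reward distribution} is the empirical distribution $\frac1n\sum_i\delta_{r_i}$ of a solution. A solution has a finite objective value, because equally spaced rewards do. It has $r_1=0$ and $r_n=1$, since otherwise moving an extreme reward outward would improve it. Its \textit{mirror image} $(1-r_n,\dots,1-r_1)$ is also a solution. A utility can therefore determine the rewards at best up to a mirror image.

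\subsection{Attainable distributions}

We call a probability measure on $[0,1]$ \textit{attainable} if it is the weak limit of a sequence of reward distributions with $n\to\infty$. The utility may change along the sequence, as the designer knows $n$ before training. We call a measure \textit{unimodal} if, for some $a\in[0,1]$, it is the sum of a possibly zero atom at $a$ and a density that is nondecreasing on $(0,a)$ and nonincreasing on $(a,1)$. Our main result is the following.

\begin{theorem}[Factor of two]\label{thm:main}
A unimodal probability measure on $[0,1]$ is attainable if and only if it has a density $f$ with
\begin{equation}\label{eq:two}
\esssup_{[0,1]}f\le2\essinf_{[0,1]}f.
\end{equation}
The least variance of an attainable unimodal measure is $1/16$. It is achieved by the density that equals $4/3$ on $[1/4,3/4]$ and $2/3$ elsewhere on $[0,1]$.
\end{theorem}

To illustrate, Theorems 2 and 3 of \cite{song} obtain $\mathrm{Beta}(\alpha,\alpha)$ for every $0<\alpha\le1$ from power and logarithmic utilities, partly by way of classical results on Riesz energies \cite{landkof}. Theorem~\ref{thm:main} shows that no sequence of utilities continues this family to any $\alpha>1$. Other bell shapes are attainable. The law $N(1/2,\sigma^2)$ conditioned on $[0,1]$ is attainable exactly when $\sigma\ge(8\log2)^{-1/2}\approx0.425$.

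The dependence of the utility on $n$ matters, as the next statement shows. Its proof is in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
If one continuous, real-valued utility is used for all $n$, then no weak limit of its reward distributions as $n\to\infty$ is unimodal.
\end{proposition}

\section{Limits of prompt-aware optimization}

The two directions of Theorem~\ref{thm:main} follow from results that hold for finite $n$ and do not assume unimodality.

\subsection{Lower bounds for every utility}

Write $F(u)=\mu([0,u])$ for $u\ge0$, so that $F(u)=1$ for $u\ge1$.

\begin{theorem}\label{thm:three}
Let $\mu$ be a reward distribution or an attainable distribution. Whenever $0<3t\le T$,
\begin{equation}\label{eq:three}
F(T)\le F(t)+\max_{t\le u\le T/2}\bigl\{F(u)+F(T-u)\bigr\}.
\end{equation}
\end{theorem}

The maximum exists because $F$ is upper semicontinuous. If it occurs at $u=t$, then \eqref{eq:three} reads $\mu((T-t,T])\le2\mu([0,t])$. This is the source of the factor of two. For distributions of arbitrary shape, iterating \eqref{eq:three} gives the following bounds.

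\begin{theorem}\label{thm:spread}
Let $\mu$ be a reward distribution or an attainable distribution.
\begin{enumerate}
\item[(a)] For $0<t\le1$, both $\mu([0,t])$ and $\mu([1-t,1])$ are at least $t/(4-t)$.
\item[(b)] The variance of $\mu$ is at least $1/48$.
\item[(c)] $\limsup_{t\downarrow0}\mu([0,t])/t\ge1/2$, and likewise at the endpoint $1$.
\end{enumerate}
For attainable distributions, the constant in (c) is optimal, and the bound in (a) cannot be raised above $t/(2-t)$.
\end{theorem}

Problem \eqref{eq:problem} asks for the ground state of $n$ particles on an interval under the repulsive pair potential $-U$. The earlier results on its shape that we know of use more than monotonicity. For strictly concave $U$, the solution is unique and symmetric \cite[Lemma 4.1]{song}. The continuum problem with a convex potential arises in optimal trade execution \cite{gss}, and for integrable completely monotone potentials Schied and Strehle \cite{ss} proved that the density in the interior is symmetric and convex. Emmerich \cite{emmerich} studies clustering at the endpoints for the family $U(z)=-e^{-z^q}$, which is not concave when $q>1$. Theorems~\ref{thm:three} and~\ref{thm:spread} apply to all strictly decreasing potentials at once.

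\subsection{Matching prescribed rewards}

Put $m=n-1$. A reward vector with $r_1=0$ and $r_n=1$ is determined by its \textit{gaps} $g_i=r_{i+1}-r_i$, $1\le i\le m$. We say that it can be \textit{matched} if there is a continuous, piecewise linear utility whose solutions are exactly this vector and its mirror image.

\begin{theorem}\label{thm:exact}
Let $n\ge3$ and $0=r_1<\cdots<r_n=1$. Suppose that the gaps are linearly independent over $\Q$, that $g_1$ and $g_m$ are the two smallest gaps, and that $\max_i g_i\le\frac32\min_i g_i$. Then $\mathbf r$ can be matched.
\end{theorem}

Linear independence holds for almost every reward vector, and the interior gaps may come in any order. Some condition on the end gaps is necessary: if $n\ge4$ and $g_1>g_2$, then exchanging these two gaps improves the objective for every utility. When the target is a density, we are free to choose the individual gaps, and the ratio $3/2$ improves to $2$.

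\begin{theorem}\label{thm:density}
Let $f$ be any probability density on $[0,1]$ that satisfies \eqref{eq:two}, and let $Q$ be its quantile function. For every $n\ge4$, there is a reward vector $\mathbf r$ that can be matched and satisfies
\[
\max_{1\le i\le n}\left|r_i-Q\Bigl(\frac{i-1}{n-1}\Bigr)\right|\le\frac8{n-1}.
\]
In particular, $f$ is attainable.
\end{theorem}

Designing a potential with a prescribed ground state is the subject of inverse statistical mechanics \cite{torquato}. Cohn and Kumar \cite{ck} characterized the configurations on a sphere that are unique ground states of some pair potential, by placing a potential well at each target distance. They asked when the potential can be decreasing, and they constructed decreasing potentials for several regular polytopes. Our construction adapts their wells to the interval. We tilt the wells until the potential is monotone, which is harmless because the gaps have a fixed sum.

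A density ratio of two is already visible in the work of S\"ut\H{o} \cite{suto}. For certain potentials of range one on an interval of integer length, any placement of one or two particles at each integer point is a ground state. Those potentials are not strictly decreasing, and all placements with the same number of particles tie. Theorem~\ref{thm:density} singles out one prescribed profile with a strictly monotone potential.

\section{Proofs}\label{sec:proofs}

We prove the lower bounds first, then the constructions, and finally Theorem~\ref{thm:main}. Two routine lemmas are proved in Appendix~\ref{app:missing}.

\subsection{Proof of Theorem \ref{thm:three}}

The following lemma reduces the theorem to finite $n$.

\begin{lemma}\label{lem:closed}
The set of probability measures on $[0,1]$ that satisfy \eqref{eq:three} for all $0<3t\le T$ is closed under weak convergence.
\end{lemma}

If \eqref{eq:three} fails for a reward vector, we will find one reward that can be moved so that its sorted list of distances to the other rewards increases. We locate it by counting level crossings of a lattice path, in the manner of the classical ballot and rising sun arguments.

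\begin{proof}[Proof of Theorem \ref{thm:three}]
Let $\mathbf r$ be a solution, and let $N(u)=\#\{i:r_i\le u\}$. Put $k=N(t)$ and $K=N(T)$. We have $k\ge1$ because $r_1=0$. Suppose that \eqref{eq:three} fails, so that
\begin{equation}\label{eq:fail}
N(T)-N(T-u)\ge N(u)+k+1\qquad\text{for all }u\in[t,T/2].
\end{equation}

\medskip\noindent\textit{Step 1: reflection.} Define
\[
c=\min_{1\le i\le K}(r_i+r_{K+1-i}),\qquad q_i=c-r_{K+1-i}\quad(1\le i\le K).
\]
Then $c\le r_1+r_K\le T$ and $q_1\le\cdots\le q_K$. Also $q_i\le r_i$ for all $i$, with equality at some index $i_0\le(K+1)/2$. If $r_l\in(T-u,T]$, then $c-r_l<u$. Hence \eqref{eq:fail} gives
\begin{equation}\label{eq:count}
\#\{i:q_i<u\}\ge N(u)+k+1\qquad\text{for all }u\in[t,T/2].
\end{equation}
Taking $u=t$ in \eqref{eq:fail} and \eqref{eq:count}, we get $K\ge2k+1$ and
\begin{equation}\label{eq:ends}
q_{2k+1}<t,\qquad r_{K-2k}>T-t\ge2t.
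\end{equation}

\medskip\noindent\textit{Step 2: a lattice path.} List the $2K$ symbols $q_1,\dots,q_K,r_1,\dots,r_K$ in increasing order of value. Break ties by increasing index, and then by putting $q_i$ before $r_i$. Let $h_\ell$ be the number of $q$'s minus the number of $r$'s among the first $\ell$ entries. This path has three properties.
\begin{enumerate}
\item[(i)] $h_\ell\ge0$ for all $\ell$, since each $q_i$ precedes $r_i$.
\item[(ii)] $h_{2i_0-2}=0$, since the entries before $q_{i_0}$ are exactly those of index less than $i_0$.
\item[(iii)] The pairing $q_i\leftrightarrow r_{K+1-i}$ reverses the list. Hence $h_\ell=h_{2K-\ell}$, and the entries in the first half of the list have values at most $c/2\le T/2$.
\end{enumerate}

By \eqref{eq:ends}, the entry $q_{2k+1}$ precedes its partner $r_{K-2k}$, so it lies in the first half. At most $k$ of the $r$'s precede it, so the height just after it is at least $k+1$. Next, suppose that $r_l$ lies in the first half and $l>k$. Then $r_l\in(t,T/2]$, and by \eqref{eq:count} the height just after $r_l$ is at least $N(r_l)+k+1-l\ge k+1$.

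Consequently, in the first half, the $k+1$ edges $\{\lambda-1,\lambda\}$ with $1\le\lambda\le k+1$ can be crossed downward only by the $k$ steps $r_1,\dots,r_k$. Fix an edge $\{\lambda-1,\lambda\}$ that is not crossed downward in the first half. Let $q_j$ be the step that first crosses it upward, and let $\ell_0$ be its position in the list. Then $j\le2k+1$ and $\ell_0\le K$. By (iii),
\begin{equation}\label{eq:cut}
h_\ell\le\lambda-1\quad\text{for }\ell<\ell_0,
\qquad
h_\ell\ge\lambda\quad\text{for }\ell_0\le\ell\le2K-\ell_0.
\end{equation}
Since $2i_0-2<K$, property (ii) and \eqref{eq:cut} give $\ell_0\ge2i_0-1$, that is, $j\ge i_0$.

Put $s=q_j$, $p=K+1-j$, and $d=r_p-s$. The entry $r_p=c-s$ has position $2K+1-\ell_0$. We have $s\ge q_{i_0}=r_{i_0}\ge0$. By \eqref{eq:ends}, $s<t$ and $r_p>T-t$, so
\begin{equation}\label{eq:far}
d>T-2t\ge t>r_K-r_p=s-q_1.
\end{equation}
We will show that moving the reward $r_p$ down to $s$ improves the objective.

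\medskip\noindent\textit{Step 3: the distances do not decrease.} Let $\mathcal J=\{1,\dots,K\}\setminus\{p\}$. For $a>0$, let $I=(s-a,s+a)$, and let $D(a)$ be the number of $q$'s minus the number of $r$'s in the list with values in $I$. Reflection gives $|r_i-r_p|=|q_{K+1-i}-s|$, and therefore
\begin{equation}\label{eq:compare}
\#\{i\in\mathcal J:|r_i-r_p|<a\}-\#\{i\in\mathcal J:|r_i-s|<a\}
=D(a)-1+\mathbf 1\{a>d\}.
\end{equation}
The entries with values in $I$ are consecutive in the list. If $a\le d$, they include $q_j$ and end before $r_p$, so $D(a)\ge1$ by \eqref{eq:cut}. If $a>d$, they form an initial segment by \eqref{eq:far}, so $D(a)\ge0$ by (i). Thus \eqref{eq:compare} is nonnegative for every $a>0$. This means that, after sorting, each of the distances $(|r_i-s|)_{i\in\mathcal J}$ is at least the corresponding distance in $(|r_i-r_p|)_{i\in\mathcal J}$.

\medskip\noindent\textit{Step 4: some distance increases.} Since $s+r_p=c$,
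\begin{equation}\label{eq:squares}
\sum_{i\in\mathcal J}\bigl[(r_i-s)^2-(r_i-r_p)^2\bigr]
=d\sum_{i\in\mathcal J}(2r_i-c)
=d\Bigl(\sum_{i=1}^K(r_i-q_i)-d\Bigr).
\end{equation}
The last sum is the integral over $u\in\R$ of $\#\{i\le K:q_i\le u\}-\#\{i\le K:r_i\le u\}$. This integrand is nonnegative. By \eqref{eq:cut}, it is at least $1$ on $[s,r_p)$, an interval of length $d$. It is at least $k+1\ge2$ on the subinterval $[q_{2k+1},t]$, which has positive length. Hence \eqref{eq:squares} is positive, and the two sorted lists in Step 3 differ.

Finally, every reward of index greater than $K$ is farther from $s$ than from $r_p$. Since $U$ is strictly increasing, replacing $r_p$ by $s$ and sorting the rewards gives a feasible vector with a strictly larger objective. This is a contradiction. The case of attainable distributions follows from Lemma~\ref{lem:closed}.
\end{proof}

\begin{remark}
The proof only uses that the rewards cannot be improved by relocating one of them and sorting again. The improving move does not depend on $U$.
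\end{remark}

\subsection{Proof of Theorem \ref{thm:spread}}

Inequality \eqref{eq:three} carries a linear bound from one scale to all larger scales.

\begin{lemma}\label{lem:propagate}
Let $F$ be as in Theorem~\ref{thm:three}, let $t>0$, and let $b\ge F(t)$. If $F(T)+b\le CT$ for all $T\in[t,3t]$, then the same bound holds for all $T\ge t$.
\end{lemma}

\begin{proof}
For $T>3t$, inequality \eqref{eq:three} gives $F(T)+b\le(F(u)+b)+(F(T-u)+b)$ for some $u$ such that both $u$ and $T-u$ lie in $[t,T-t]$. Now use induction on $\lceil T/t\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
By mirror symmetry, it suffices to prove (a) and (c) at the endpoint $0$.

For (a), fix $\tau\in(0,1]$ and put $b=F(\tau)$ and $C=4b/\tau$. If $\tau/2\le T\le\tau$, then $F(T)+b\le2b\le CT$. If $\tau<T\le3\tau/2$, apply \eqref{eq:three} with $t=T-\tau\le T/3$. All three arguments of $F$ on its right side are at most $\tau$, so $F(T)+b\le4b\le CT$. Lemma~\ref{lem:propagate} with $t=\tau/2$ now gives $1+b\le4b/\tau$, that is, $b\ge\tau/(4-\tau)$.

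For (b), let $X\sim\mu$ have mean $c$. By (a),
\[
\E(c-X)_+^2=\int_0^c2(c-t)F(t)\,dt\ge\frac12\int_0^c(c-t)t\,dt=\frac{c^3}{12}.
\]
Likewise $\E(X-c)_+^2\ge(1-c)^3/12$. The sum of these bounds is at least $1/48$.

For (c), let $\theta>\limsup_{u\downarrow0}F(u)/u$. Choose $t\le1$ such that $F(u)\le\theta u$ on $(0,3t]$. Lemma~\ref{lem:propagate} applies with $b=F(t)$ and $C=2\theta$, and it gives $1\le2\theta$.

For the last assertion, fix $t\in(0,1]$ and take the density that equals $1/(2-t)$ on $[0,t]$ and $2/(2-t)$ on $(t,1]$. It is attainable by Theorem~\ref{thm:density}, proved below. It gives mass $t/(2-t)$ to $[0,t]$, and its value at $0$ tends to $1/2$ as $t\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

A \textit{block} is a set of consecutive gaps, and its length is their sum. For any function $v$, write
\[
S_v(\mathbf g)=\sum_{1\le i\le j\le m}v(g_i+\cdots+g_j).
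\]
For $v=U$, this is the objective in \eqref{eq:problem}. We build the utility in layers. The first layer fixes the sizes of the gaps, and a much smaller second layer fixes their order. The layers are combined by a standard exact penalty argument.

\begin{lemma}\label{lem:penalty}
Let $A$ and $B$ be continuous functions on a polytope, each affine on the cells of a finite polyhedral subdivision. For all sufficiently small $\epsilon>0$, the maximizers of $A+\epsilon B$ are exactly the maximizers of $B$ on the set of maximizers of $A$.
\end{lemma}

\begin{lemma}\label{lem:sizes}
Let $g_1,\dots,g_m>0$ be linearly independent over $\Q$, with $\max_i g_i\le2\min_i g_i$. Suppose that there is a nondecreasing $v:[0,\infty)\to\R$ such that, among the permutations of $\mathbf g$, only $\mathbf g$ and its reversal maximize $S_v$. Then the reward vector with gaps $\mathbf g/\sum_i g_i$ can be matched.
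\end{lemma}

\begin{proof}
After rescaling $\mathbf g$ and the argument of $v$, we may assume $\sum_i g_i=1$. Let $G=\{g_1,\dots,g_m\}$ and $b=\max G$, and define
\[
U_1(z)=\min(z,b)-\dist\bigl(\min(z,b),G\bigr).
\]
This function is continuous and piecewise linear. It is nondecreasing because the distance function is $1$-Lipschitz. Moreover, $U_1(z)\le\min(z,b)$, and $U_1(z)=z$ exactly when $z\in G$. On the simplex $P=\{\mathbf g'\ge0:\sum_i g_i'=1\}$, we therefore have
\[
S_{U_1}(\mathbf g')\le1+\binom m2b,
\]
and equality requires $g_i'\in G$ for all $i$. This condition is also sufficient, because every block of two or more gaps then has length at least $2\min G\ge b$. By linear independence, a vector in $G^m$ has sum $1$ only if it uses each element of $G$ once. So the maximizers of $S_{U_1}$ on $P$ are exactly the permutations of $\mathbf g$.

Let $U_2$ be the linear interpolation of $v$ at the finitely many subset sums of $G$. It is nondecreasing, and $S_{U_2}=S_v$ on permutations of $\mathbf g$. By Lemma~\ref{lem:penalty}, for small $\epsilon>0$ the maximizers of $S_{U_1+\epsilon U_2}$ on $P$ are $\mathbf g$ and its reversal. These two vectors have equal objective values for every function. A second application of Lemma~\ref{lem:penalty} shows that they remain the only maximizers for
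\[
U(z)=U_1(z)+\epsilon U_2(z)+\epsilon'z
\]
when $\epsilon'>0$ is small. This $U$ is strictly increasing, so all its solutions have their gaps in $P$.
\end{proof}

To fix the order, we reward the correct pairs of neighbors. Let
\[
H=\{g_i+g_{i+1}:1\le i<m\},\qquad v_H(z)=\max\bigl(\{0\}\cup(H\cap[0,z])\bigr).
\]

\begin{lemma}\label{lem:order}
Let $m\ge2$, and let $g_1,\dots,g_m>0$ be linearly independent over $\Q$, with $g_1$ and $g_m$ the two smallest. Suppose that, for every sum $z$ of two different gaps, $v(z)\le z$ with equality exactly when $z\in H$. For a permutation $\mathbf g'$ of $\mathbf g$, put $z_i=g_i'+g_{i+1}'$ and
\[
L(\mathbf g')=\sum_{i<m}v(g_i+g_{i+1})-\sum_{i<m}v(z_i).
\]
Then
\begin{equation}\label{eq:loss}
L(\mathbf g')=(g_1'+g_m'-g_1-g_m)+\sum_{i<m}\bigl(z_i-v(z_i)\bigr),
\end{equation}
where every term in parentheses is nonnegative. Moreover, $L(\mathbf g')>0$ unless $\mathbf g'$ is $\mathbf g$ or its reversal.
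\end{lemma}

\begin{proof}
The identity follows from $\sum_{i<m}z_i=2\sum_i g_i-g_1'-g_m'$, applied to both $\mathbf g'$ and $\mathbf g$. The signs follow from the hypotheses. If $L(\mathbf g')=0$, then every $z_i$ lies in $H$. By linear independence, any two neighbors in $\mathbf g'$ are then neighbors in $\mathbf g$. Only $\mathbf g$ and its reversal have this property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $v=v_H$, which is nondecreasing and satisfies the hypothesis of Lemma~\ref{lem:order}. Single gaps contribute the same total to $S_v$ for all permutations. A block of three or more gaps has length at least $3\min_i g_i\ge2\max_i g_i\ge\max H$, so it contributes exactly $\max H$. Hence $S_v(\mathbf g)-S_v(\mathbf g')=L(\mathbf g')$ for every permutation $\mathbf g'$. Lemmas~\ref{lem:order} and~\ref{lem:sizes} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}

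When the ratio of gaps exceeds $3/2$, three short gaps can be shorter than two long ones. The blocks of three gaps then depend on the order too. We control their contribution by using only two approximate sizes, and by making the long gaps much closer to one another than the short gaps are.

\begin{lemma}\label{lem:twosizes}
Let $m\ge3$ and $\mathbf e\in\{1,2\}^m$, with $e_1=e_m=1$. There is a vector $\mathbf g$ with $|g_i-e_i|\le1/m$ for all $i$ such that the reward vector with gaps $\mathbf g/\sum_i g_i$ can be matched.
\end{lemma}

\begin{proof}
Call the $i$th gap \textit{short} if $e_i=1$ and \textit{long} otherwise. Set $\beta=2-1/m$ and $\eta=1/(10m)$. Choose the short gaps in $(1,1+\eta)$, linearly independent over $\Q$, with $g_1$ and $g_m$ the two smallest. Let $\Delta\in(0,\eta)$ be the least difference between two short gaps, and put $\eta'=\Delta/(3m)$. Choose the long gaps in $(\beta,\beta+\eta')$ so that all the gaps are linearly independent over $\Q$. Each of these choices only has to avoid a countable set. All gaps lie in $(1,2)$, and $|g_i-e_i|\le1/m$.

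Since $m\ge3$, we have
\[
1+\beta+2\eta<3<3+3\eta<2\beta<2\beta+2\eta'<2+\beta.
\]
Define the nondecreasing function
\[
v(z)=\max\bigl(v_H(z),\,2\beta\cdot\mathbf 1\{z\ge3\}\bigr).
\]
Let $M=\max(\max H,2\beta)$ and $J=M-2\beta$, so that $0\le J\le2\eta'$. In any permutation of $\mathbf g$, a block of two or more gaps is of one of four types:
\[
\begin{array}{lll}
\text{block}&\text{length }z&v(z)\\ \hline
\text{two gaps, at least one short}&z<3&v_H(z)\\
\text{three short gaps}&3<z<2\beta&M-J\\
\text{two long gaps}&2\beta<z<2\beta+2\eta'\quad&\max(v_H(z),2\beta)\\
\text{any other block}&z>2+\beta&M.
\end{array}
\]
The first and third rows show that Lemma~\ref{lem:order} applies to $v$. Let $R(\mathbf g')$ be the number of short gaps with two short neighbors in a permutation $\mathbf g'$. This is the number of blocks in the second row, so
\begin{equation}\label{eq:total}
S_v(\mathbf g)-S_v(\mathbf g')=L(\mathbf g')+J\bigl(R(\mathbf g')-R(\mathbf g)\bigr).
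\end{equation}
If $R(\mathbf g')\ge R(\mathbf g)$, Lemma~\ref{lem:order} shows that \eqref{eq:total} is positive unless $\mathbf g'$ is $\mathbf g$ or its reversal.

Suppose instead that $R(\mathbf g')<R(\mathbf g)$. Some short gap $g_i$, with $1<i<m$, has two short neighbors in $\mathbf g$ but not in $\mathbf g'$. There are two cases.
\begin{itemize}
\item The gap $g_i$ is at an end of $\mathbf g'$. Then the first term of \eqref{eq:loss} is at least $g_i-\max(g_1,g_m)\ge\Delta$.
\item The gap $g_i$ has a long neighbor $g_l$ in $\mathbf g'$. Put $z=g_i+g_l$, so that $8/3<z<3$. If $v(z)=v_H(z)$ is zero or a sum of two short gaps, then $z-v(z)>2/3-2\eta>\Delta$. Otherwise $v(z)=g_j+g_{l'}$, where $g_j$ is short, $g_{l'}$ is long, and the two are neighbors in $\mathbf g$. Then $j\ne i$, and so
\[
z-v(z)=|z-v(z)|\ge|g_i-g_j|-|g_l-g_{l'}|\ge\Delta-\eta'.
\]
\end{itemize}
In both cases, $L(\mathbf g')\ge\Delta-\eta'\ge8\Delta/9$. The second term of \eqref{eq:total} is at least $-2m\eta'=-2\Delta/3$. Thus \eqref{eq:total} is again positive, and Lemma~\ref{lem:sizes} applies.
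\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Let $\Lambda=\esssup f\ge1$, so that $\Lambda/2\le f\le\Lambda$ almost everywhere. Then $Q(0)=0$, $Q(1)=1$, and the difference quotients of $Q$ lie in $[1/\Lambda,2/\Lambda]$. The numbers $W_i=\Lambda m\,Q(i/m)$, $0\le i\le m$, therefore have increments in $[1,2]$. Put $e_i=\lfloor W_i\rfloor-\lfloor W_{i-1}\rfloor\in\{1,2\}$ for $1<i<m$, and put $e_1=e_m=1$.

Take $\mathbf g$ from Lemma~\ref{lem:twosizes}, and let $P_i=g_1+\cdots+g_i$. Rounding contributes at most $1$ to $|P_i-W_i|$, the two end gaps contribute at most $2$, and replacing $\mathbf e$ by $\mathbf g$ contributes at most $1$. So $|P_i-W_i|\le4$ for all $i$. The matched vector has $r_{i+1}=P_i/P_m$, and
\[
\left|\frac{P_i}{P_m}-Q\Bigl(\frac im\Bigr)\right|
\le\frac{P_i}{P_m}\cdot\frac{|W_m-P_m|}{W_m}+\frac{|P_i-W_i|}{W_m}
\le\frac8{\Lambda m}\le\frac8m.
\]
Since $Q$ is continuous, the reward distributions converge weakly to the law with density $f$.
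\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:two} is sufficient by Theorem~\ref{thm:density}. Conversely, let $\mu$ be attainable and unimodal, with mode $a$, and let $f$ be the density of its continuous part. If $u\mapsto F(u)+F(T-u)$ is nonincreasing on $(0,T/2]$, then Theorem~\ref{thm:three} gives
\begin{equation}\label{eq:window}
\mu((T-t,T])\le2F(t)\qquad\text{for }0<t\le T/3.
\end{equation}

Suppose that $a>0$, and put $\theta=f(0+)<\infty$, so that $F(t)/t\to\theta$ as $t\to0$. Since $f(u)\le f(a-u)$ for $0<u\le a/2$, inequality \eqref{eq:window} holds with $T=a$. Letting $t\to0$ shows that there is no atom at $a$ and that $f(a-)\le2\theta$.

If also $a<1$, we claim that $f(a+)\le2\theta$. Otherwise, choose $T$ with $a<T<\min(2a,1)$ and $f(T)>2\theta$. Let $0<u\le T/2$, so that $u<a$. If $T-u<a$, then $f(u)\le f(T-u)$ by monotonicity. If $T-u>a$, then $f(u)\le2\theta<f(T)\le f(T-u)$. Hence \eqref{eq:window} holds for this $T$. It gives $f(T)\,t\le2F(t)$ for small $t$, and so $f(T)\le2\theta$, a contradiction.

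Thus, when $a>0$, there is no atom and $\esssup f\le2f(0+)$. By mirror symmetry, when $a<1$, there is no atom and $\esssup f\le2f(1-)$. The essential infimum of $f$ is $f(1-)$ if $a=0$, is $f(0+)$ if $a=1$, and is the smaller of the two otherwise. This proves \eqref{eq:two}.

For the variance, let $\alpha\le f\le2\alpha$, let $c$ be the mean, and put $\phi(x)=(x-c)^2-1/16$. Then $\int_0^1\phi\ge1/12-1/16=1/48$. The negative part of $\phi$ satisfies $\int_0^1\phi_-\le\int_{-1/4}^{1/4}(1/16-x^2)\,dx=1/48$. Therefore
\[
\int_0^1\phi f\ge\alpha\int_0^1\phi_+-2\alpha\int_0^1\phi_-
=\alpha\Bigl(\int_0^1\phi-\int_0^1\phi_-\Bigr)\ge0.
\]
Every inequality is an equality for the density in the statement.
\end{proof}

\section{Discussion}

For exact maximizers of the ranking objective with bounded rewards, monotonicity of the utility already limits the shape of the reward distribution. Among unimodal limits, the only restriction is a factor of two in the density. A sharply peaked reward distribution therefore requires something beyond the choice of an increasing utility, such as a regularizer, a transformation of the trained scores, or early stopping.

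Our results concern the optimization problem \eqref{eq:problem}, and we have not studied training. The utilities that we construct are not concave and have features on very small scales, so gradient methods need not find their maximizers. Two mathematical questions also remain open. Without unimodality, we have shown only that the least attainable variance lies between $1/48$ and $1/16$, and that the least attainable mass of $[0,t]$ lies between $t/(4-t)$ and $t/(2-t)$. For finite $n$, we do not have a complete description of the reward vectors that can be matched.

\appendix

\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

\begin{proof}
Let $\mu$ be such a limit, and write $\mathcal I(\nu)=\iint U(|x-y|)\,\nu(dx)\nu(dy)$. We first show that $\mu$ maximizes $\mathcal I$, as in the proof of Theorem 5 of \cite{song}. Comparing a solution $\mathbf r$ with $n$ independent draws from a probability measure $\nu$ on $[0,1]$ gives $S_U(\mathbf r)/\binom n2\ge\mathcal I(\nu)$. The left side tends to $\mathcal I(\mu)$ along the sequence, because $U$ is bounded and continuous.

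Let $V(y)=\int U(|x-y|)\,\mu(dx)$. Perturbing $\mu$ toward $\delta_y$ shows that $V(y)\le\mathcal I(\mu)$ for all $y\in[0,1]$. Since $V$ is continuous and $\int V\,d\mu=\mathcal I(\mu)$, equality holds on the support of $\mu$. In particular, $V(y)\ge V(0)$ there.

Suppose that $\mu$ is unimodal. Its mode $a$ lies in its support, and by mirror symmetry we may assume $a>0$. For all $s\ge0$, we have $\mu([a-s,a+s])\ge\mu([0,s])$. This follows from monotonicity of the density when $s<a$, and from inclusion when $s\ge a$. Since $U$ is strictly increasing and $V(a)\ge V(0)$, equality must hold for all $s$. Taking $s=0$, $s=a$, and $s=a/2$ in turn shows that $\mu$ has no atom, has no mass above $a$, and is uniform on $[0,a]$. But then $a/2$ lies in the support and $V(a/2)<V(0)$, a contradiction.
\end{proof}

\section{Deferred proofs from Section \ref{sec:proofs}}\label{app:missing}

\subsection{Proof of Lemma \ref{lem:closed}}

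\begin{proof}
Let $\mu_l\to\mu$ weakly, with distribution functions $F_l$ and $F$. By the portmanteau theorem and right continuity, $\liminf_l F_l(T+\epsilon)\ge F(T)$ for $\epsilon>0$, and $\limsup_l F_l(w_l)\le F(w)$ whenever $w_l\to w$. Apply \eqref{eq:three} to $F_l$ with parameters $t$ and $T+\epsilon$, and pass to a subsequence along which the maximizing points converge. We obtain $u_\epsilon\in[t,(T+\epsilon)/2]$ such that
\[
F(T)\le F(t)+F(u_\epsilon)+F(T+\epsilon-u_\epsilon).
\]
Let $\epsilon\to0$ along a sequence on which $u_\epsilon$ converges. Upper semicontinuity of $F$ gives \eqref{eq:three}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:penalty}}

\begin{proof}
Subdivide the polytope into finitely many polytopes on which both $A$ and $B$ are affine, and consider all their vertices. Let $\alpha=\max A$, and let $\gamma$ be the largest value of $B$ at a vertex where $A=\alpha$. Since there are finitely many vertices, some $C>0$ satisfies $B-\gamma\le C(\alpha-A)$ at all of them. Taking convex combinations within each cell extends this inequality to the whole polytope. For $0<\epsilon<1/C$,
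\[
A+\epsilon B\le\alpha+\epsilon\gamma-(1-\epsilon C)(\alpha-A).
\]
The value $\alpha+\epsilon\gamma$ is achieved at a vertex. Hence every maximizer of $A+\epsilon B$ has $A=\alpha$. On that set, maximizing $A+\epsilon B$ is the same as maximizing $B$.
\end{proof}

\end{document}
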